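# The Square-Root Law of Transfer Learning with Source Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning with source mixing assumes that the target regression function is close to a mixture of source functions, none of which need resemble the target. If the mixture spreads over $m$ sources with $N$ observations each, one hopes for the accuracy of a pooled sample of size $mN$. Xiong, Guo and Cai asked whether this is possible in high dimensions. We study the question for arbitrary classes of bounded functions. If one member of the class can be learned from $t$ observations with squared error $\rho(t)$, then the mixture can be learned with squared error of order $\int_0^1\rho(\lceil mu^2\rceil N)\,du$. For every regular learning curve $\rho$, some class attains this bound up to an absolute constant. In particular, a curve steeper than $t^{-1/2}$ always yields a gain of $\sqrt m$, and in general no more. The gain can vanish when the source covariate distributions are unknown. In sparse linear regression with unknown covariances and single-source error $r=k\log p/N$, we show that the minimax contribution of the sources is $r/\sqrt m+r^2$. For large and exactly sparse sources, the pooled rate is attainable if and only if $m=O(\log p)$.

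*Keywords:* Source mixing; Minimax rate; Learning curve; Covariate shift; Sparse regression

## 1 Introduction

Transfer learning is useful when labels are scarce in the population of interest and plentiful elsewhere, as for a small hospital in a network or an admixed group in a biobank. Its basic promise is that samples add up. Consider linear regression with $p$ covariates, sparsity $k$ and $n$ target observations. Then $m$ sources of size $N$ that match the target reduce the squared error from $k\log p/n$ to $k\log p/(mN)$. TransLasso (Li et al., 2022) and related methods (Tian and Feng, 2023) achieve this pooled rate, but each useful source must be close to the target.

Source mixing only requires a convex combination of the sources to be close to the target. This condition underlies maximin effects (Meinshausen and Bühlmann, 2015) and multiple-source adaptation (Mansour et al., 2021). Xiong et al. (2023) used it in their Guided Adversarial Robust Transfer (GART) estimator. With $L$ sources of equal size and sparsity, their error bound is
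$$
\frac Ln+\min\Big\{\frac{k\log p}{n},\ \alpha+\frac{k\log p}{N}\Big\},\tag{1}
$$
where $\alpha$ is the squared distance from the target to the convex hull of the sources. The last term is the error of one source, however many sources share in the mixture. Xiong et al. (2023, Section 4.3) ask whether the pooled rate can be recovered under general source mixing. Their discussion also calls for a tight lower bound and points to nonlinear learners.

The obstacle is not specific to sparsity. Sparse vectors, trees and neural networks form non-convex classes, and a mixture of $m$ members can be $m$ times as complex as one member. This cancels the benefit of a sample that is $m$ times larger. Averaging separate fits reduces their variance but leaves their bias.

Earlier results cover neighboring problems. Averaged debiased Lasso estimators attain the pooled rate for a common sparse parameter (Lee et al., 2017; Battey et al., 2018). Lin et al. (2024) allow linear combinations of sources, and their bound sums the individual source errors. Xiong et al. (2026) add source uncertainty and inference to the GART framework. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) study the cost of not knowing which sources are useful, whereas our difficulty is present when the weights are known.

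Averages of heterogeneous parameters have also been studied for convex smoothness classes (Cai and Yuan, 2011), scalar functionals (Collier et al., 2017; Polyanskiy and Wu, 2019), and Gaussian vectors of which only a few have nonzero mean (Collier and Dalalyan, 2019). We know of no earlier result for general model classes.

### 1.1 Our results and contributions

Our main result converts a single-source learning curve $\rho$ into the multi-source rate
$$
\Psi_\rho(m)=\int_0^1\rho\big(\lceil mu^2\rceil N\big)\,du.\tag{2}
$$
Theorem 1 attains this rate for every class of bounded functions when the covariate distributions are known. It requires no convexity, smoothness or similarity between sources. Theorem 2 shows that (2) is the best bound that the learning curve can imply. It also shows that unknown covariate shift can remove the entire gain. For trees and shallow networks in one dimension, (2) is the minimax rate up to a logarithm (Proposition 1). Unknown mixture weights add only $L/n$ (Theorem 3).

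We then return to the sparse linear model of Xiong et al. (2023), with unknown and different covariance matrices. Let $r=k\log p/N$, and let the mixture weights satisfy $\|\gamma\|_2^2\le1/m$. For $2m\le L\le\min(k,\sqrt n)$, Theorem 4 gives the minimax rate
$$
\frac Ln+\min\Big\{\frac{k\log p}{n},\alpha\Big\}+\frac r{\sqrt m}+r^2.\tag{3}
$$
Thus (1) can be improved by a polynomial factor, but no method reaches the pooled rate $r/m$ as $m$ grows. For exactly sparse sources, Theorem 5 shows that pooling stops at $m\asymp\log p$.

### 1.2 Notations

Let $[m]=\{1,\dots,m\}$, and let $\Delta_L$ be the probability simplex in $\mathbb R^L$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb Q_X)$, where $\mathbb Q_X$ is the target covariate distribution. For a vector $x$, $\|x\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in absolute value. Mutual information is denoted by $I(\cdot\,;\cdot)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on the constant $C_0\ge2$ of Section 4.1.

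## 2 Source mixing: model definition and risk

### 2.1 Source and target models

Source $l\in[L]$ provides $N$ independent pairs, and the target provides $n$ pairs with $3\le n\le N$:
$$
Y_i^{(l)}=f_l(X_i^{(l)})+\epsilon_i^{(l)},\quad X_i^{(l)}\sim\mathbb P_X^{(l)};\qquad
Y_i^{\mathbb Q}=f^*(X_i^{\mathbb Q})+\epsilon_i^{\mathbb Q},\quad X_i^{\mathbb Q}\sim\mathbb Q_X.
$$
The errors are standard normal, and all errors and covariates are independent. In the linear model, $f_l(x)=x^\top b^{(l)}$ and $f^*(x)=x^\top\beta^*$.

For $\gamma\in\Delta_L$, put $f_\gamma=\sum_l\gamma_lf_l$. We call $\|\gamma\|_2^{-2}$ the *effective number of sources*. For nonempty $A\subset[L]$, put $f_A=|A|^{-1}\sum_{l\in A}f_l$.

### 2.2 Learning curve and mixing risk

The *learning curve* of a class $\mathcal F$ is
$$
R_{\mathcal F}(t)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|^2,
$$
where $\hat f$ uses $t$ observations with regression function $f$ and covariates from $\mathbb Q_X$. The *mixing risk* is
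$$
\mathcal M_{\mathcal F}(m)=\inf_{\hat f}\sup_{f_1,\dots,f_m\in\mathcal F}\mathbf E\|\hat f-f_{[m]}\|^2.
$$
Here $f^*=f_{[m]}$, all covariates follow $\mathbb Q_X$, and $\hat f$ may use the $m$ source samples and the target sample.

We write $\mathcal M^{\rm shift}_{\mathcal F}(m)$ when the supremum also runs over unknown source covariate distributions with $1/2\le d\mathbb P_X^{(l)}/d\mathbb Q_X\le2$.

## 3 Estimation of the target model

Sections 3.1 and 3.2 estimate $f_A$ from the source data, for a set $A$ of size $m$. Section 3.3 combines these estimators using the target data.

### 3.1 The coupled estimator

Let $\rho$ be an upper bound on the learning curve, and let $\tilde f_l$ be the local fit of source $l$. Define $J$ by $4^J\le m<4^{J+1}$. For $0\le j\le J$, put
$$
N_j=4^jN,\qquad\rho_j=\rho(N_j),\qquad\delta_j=8\sqrt{\rho_j},
$$
and let $\mathcal G_j$ be a maximal $\delta_j$-separated subset of $\mathcal F$. These sets are finite by Lemma 3 in the Supplementary Materials. With $w_l=d\mathbb Q_X/d\mathbb P_X^{(l)}$, define the pooled loss
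$$
\widehat{\mathcal L}(g)=\|g\|^2-\frac2{mN}\sum_{l\in A}\sum_{i=1}^Nw_l(X_i^{(l)})\,Y_i^{(l)}g(X_i^{(l)}).
$$
The *coupled estimator* is $\hat f_A=m^{-1}\sum_{l\in A}\hat g_l$, where
$$
(\hat g_l)_{l\in A}\in\operatorname*{argmin}_{g_l\in\mathcal G_J}\ \widehat{\mathcal L}\Big(\frac1m\sum_{l\in A}g_l\Big)+\frac\kappa{\sqrt m}\cdot\frac1m\sum_{l\in A}\|g_l-\tilde f_l\|^2\tag{4}
$$
and $\kappa$ is a fixed, sufficiently large constant.

Each local fit may move so that the average agrees with the pooled sample. The square root appears because an average of $m$ sets has the average of their Gaussian widths, while the pooled noise is smaller by a factor $\sqrt m$. The criterion resembles Q-aggregation (Dai et al., 2012), which also adds an average of losses to the loss of an average.

### 3.2 Sparse linear models with unknown covariances

Put $\lambda=\sqrt{2\log p/N}$ and $s=\lceil k\sqrt m\rceil$. Let $\mathbf X_l$, $\mathbf Y_l$ and $\widehat\Sigma_l=\mathbf X_l^\top\mathbf X_l/N$ be the design, response and sample covariance of source $l$. Let $\hat b^{(l)}$ be its Lasso estimator, with penalty level a large multiple of $\lambda$.

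Using only the designs, choose matrices $\Omega_l$, $l\in A$, such that for a large constant $C_2$,
$$
\sup_{\|v\|_0\le s,\ \|v\|_2=1}\ \frac1m\sum_{l\in A}\big\|(\widehat\Sigma_l\Omega_l^\top-I_p)v\big\|_{(k)}\le C_2\sqrt r,\qquad
\max_{l,j}\,(\Omega_l\widehat\Sigma_l\Omega_l^\top)_{jj}\le C_2.\tag{5}
$$
Estimate the average bias of the Lasso estimators by
$$
\widehat\Delta\in\operatorname*{argmin}_{\|x\|_1\le C_2k\lambda}\|u-x\|_{(s)},\qquad
u=\frac1{mN}\sum_{l\in A}\Omega_l\mathbf X_l^\top(\mathbf Y_l-\mathbf X_l\hat b^{(l)}).
$$
The estimator $\hat\beta_A$ is the projection of $m^{-1}\sum_{l\in A}\hat b^{(l)}+\widehat\Delta$ onto the unit ball. If (5) is infeasible, set $\hat\beta_A=0$. Condition (5) is a joint version of the debiasing program of Javanmard and Montanari (2014).

### 3.3 Guidance from the target data

For $q\in\Delta_L$, let $A_t=\{l:q_l>t\}$ and
$$
\hat f_q=\int_0^1|A_t|\,\hat f_{A_t}\,dt,
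$$
where empty sets contribute zero. Split the target sample into three nearly equal parts.

1. Compute any target-only estimator $\hat f_0$ on the first part.
2. For each $q\in\Delta_L$ with $Lq\in\mathbb Z^L$, use the second part to fit $f^*$ in $V_q=\operatorname{span}\{\hat f_0,\hat f_q,\hat f_{\{1\}},\dots,\hat f_{\{L\}}\}$. For bounded functions, use the empirical coefficients in an orthonormal basis of $V_q$ and truncate to $[-1,1]$. In the linear model, use least squares and project the coefficient vector onto the unit ball.
3. Return the fit with the smallest squared error on the third part.

We call the result the *guided estimator*. It does not require knowledge of $\gamma$, $m$ or $\alpha$.

## 4 Theoretical analysis

### 4.1 Model assumptions

**Assumption 1.** The function $f^*$ and all members of $\mathcal F$ take values in $[-1,1]$, and $f_l\in\mathcal F$ for every $l$. The distribution $\mathbb Q_X$ and the density ratios $w_l$ are known, and $w_l\le C_0$.

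**Assumption 2.** The function $\rho$ is positive and nonincreasing, $\rho(N)\ge1/N$, and $R_{\mathcal F}(t)\le\rho(t)$ for all integers $t\ge N$. The local fits satisfy $\mathbf E\|\tilde f_l-f_l\|^2\le C_0\rho(N)$.

Without covariate shift, such local fits exist by the definition of $R_{\mathcal F}$. For the linear model, the next assumption replaces the first two.

**Assumption 3.** The covariates are centered Gaussian. Their covariances $\Sigma_1,\dots,\Sigma_L,\Sigma_{\mathbb Q}$ are unknown, with eigenvalues in $[1/C_0,C_0]$. The vectors $b^{(l)}$ and $\beta^*$ lie in the unit ball and satisfy
$$
\sum_{j=1}^p\min\{|b_j^{(l)}|/\lambda,1\}\le k,\qquad\sum_{j=1}^p\min\{|\beta_j^*|/\lambda_0,1\}\le k,\qquad\lambda_0=\sqrt{2\log p/n}.
$$
Moreover, $\max(L,N)\le p$, $k\le p^{1/4}$ and $k\log p\le c_0n$ for a sufficiently small constant $c_0$.

The displayed condition is the capped-$\ell_1$ sparsity used by Xiong et al. (2023).

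### 4.2 Theoretical properties

The function $\Psi_\rho$ in (2) is defined for all real $m\ge1$. It is nonincreasing, $\sqrt m\,\Psi_\rho(m)$ is nondecreasing, and $\Psi_\rho(1)=\rho(N)$.

**Theorem 1.** *Under Assumptions 1 and 2, for every nonempty $A\subset[L]$, the coupled estimator satisfies*
$$
\mathbf E\|\hat f_A-f_A\|^2\lesssim\Psi_\rho(|A|).
$$

Call $\rho$ *regular* if $t\rho(t)$ is positive, nondecreasing and concave on $(0,\infty)$. Examples are $\rho(t)\propto t^{-\nu}$ with $0<\nu\le1$, and $\rho(t)=\sum_j\min(a_j,1/t)$ for a positive summable sequence $(a_j)$.

**Theorem 2.** *Let $\mathbb Q_X$ be uniform on $[0,1]$. Let $\rho$ be regular, with $C\log(2m)/N\le\rho(N)\le1$ for a large absolute constant $C$. There are finite classes $\mathcal F$ and $\mathcal F'$ of functions into $[-1,1]$, whose learning curves are at most $\rho(t)$ for all $t\ge N$, such that*
$$
\text{(a)}\quad\mathcal M_{\mathcal F}(m)\gtrsim\Psi_\rho(m),\qquad\qquad\text{(b)}\quad\mathcal M^{\rm shift}_{\mathcal F'}(m)\gtrsim\rho(N).
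$$

Part (b) explains why Assumption 1 includes knowledge of the covariate distributions. Without it, exponentially many sources can be no better than one. Part (a) and Theorem 1 together give the square-root law.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$
\sup_{\mathcal F}\mathcal M_{\mathcal F}(m)\asymp\int_0^1\rho\big(\lceil mu^2\rceil N\big)\,du,
$$
*where the supremum is over classes of functions into $[-1,1]$ with $R_{\mathcal F}(t)\le\rho(t)$ for $t\ge N$. If $\rho(t)\propto t^{-\nu}$, then up to constants depending on $\nu$ this equals*
$$
\rho(N)\times\begin{cases}m^{-\nu},&\nu<1/2,\\ m^{-1/2}\log(2m),&\nu=1/2,\\ m^{-1/2},&\nu>1/2.\end{cases}
$$

For $\nu<1/2$, arbitrary sources therefore attain the pooled rate $\rho(mN)$. For $\nu>1/2$, they are worth $m^{1/(2\nu)}$ identical sources in the worst case.

**Remark 1.** The three regimes parallel those for the entropy of convex hulls (Carl et al., 1999; Gao, 2001). A global bound for the convex hull does not give Theorem 1, however. If $\log|\mathcal F|=d$, that bound gives $\sqrt{d/(mN)}$, and averaging local fits gives $d/N$. For $d\le N$, the rate $d/(N\sqrt m)$ of Theorem 1 improves on both.

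The classes in Theorem 2 are random codebooks, but familiar classes obey the same law.

**Proposition 1.** *Let $\mathbb Q_X$ be uniform on $[0,1]$ and let $k\sqrt m\le N$. Let $\mathcal F$ consist of the step functions with at most $2k$ jumps, or of the continuous piecewise linear functions with at most $3k$ knots, with values in $[-1,1]$. Then*
$$
\frac k{N\sqrt m}\lesssim\mathcal M_{\mathcal F}(m)\lesssim\frac{k\log(eN)}{N\sqrt m}.
$$

These are the one-dimensional regression trees and shallow ReLU networks. We next allow unknown weights and a target outside the convex hull of the sources.

**Theorem 3.** *Suppose that Assumption 1 or Assumption 3 holds. Suppose that the source-based estimators satisfy $\mathbf E\|\hat f_A-f_A\|^2\le\psi(|A|)$ for all nonempty $A$, where $\psi$ is nonincreasing and $\sqrt m\,\psi(m)$ is nondecreasing on $[1,\infty)$. Then the guided estimator satisfies*
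$$
\mathbf E\|\hat f-f^*\|^2\lesssim\frac Ln+\min\Big\{\mathbf E\|\hat f_0-f^*\|^2,\ \inf_{\gamma\in\Delta_L}\Big[\|f^*-f_\gamma\|^2+\psi\big(\|\gamma\|_2^{-2}\big)\Big]\Big\}.
$$
*In particular, under Assumptions 1 and 2 one may take $\psi=C\Psi_\rho$.*

This bound gives the same protection against negative transfer as (1), and its source term decreases with the effective number of sources.

In the linear model, much of the gain survives unknown covariate shift. Let $\Theta(m,\alpha)$ be the set of coefficients and covariances satisfying Assumption 3 for which some $\gamma\in\Delta_L$ has
$$
\|\gamma\|_2^2\le1/m,\qquad\|f^*-f_\gamma\|^2\le\alpha.
$$

**Theorem 4.** *Let $m$ be a positive integer with $2m\le L\le\min(k,\sqrt n)$, and put $r=k\log p/N$. Then*
$$
\inf_{\hat\beta}\sup_{\Theta(m,\alpha)}\mathbf E\|\hat\beta-\beta^*\|_2^2\asymp\frac Ln+\min\Big\{\frac{k\log p}n,\alpha\Big\}+\frac r{\sqrt m}+r^2.
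$$
*The guided estimator based on Section 3.2 attains this rate for all $m$ and $\alpha$ simultaneously.*

The lower bound $r^2$ comes from the unknown covariances. Each source can hide a bias of norm about $r$, and these biases can all point in the same direction.

### 4.3 Comparison to GART and TransLasso

TransLasso is analyzed under exact sparsity, while the capped-$\ell_1$ class contains an $\ell_1$ ball. The square root is not merely a consequence of this difference.

**Theorem 5.** *Restrict Assumption 3 to $L=m$ sources with $\|b^{(l)}\|_0\le k$ and $\beta^*=m^{-1}\sum_lb^{(l)}$. If $mk^2\log^2p\le c_0N$, then over this parameter space*
$$
\inf_{\hat\beta}\sup\mathbf E\|\hat\beta-\beta^*\|_2^2\asymp\frac{k\log p}{mN}\Big(1+\sqrt{\frac m{\log p}}\Big).
$$
*The lower bound holds with all covariances equal to the identity. The upper bound uses neither the target data nor any sparsity of $\beta^*$.*

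If the $m$ sources form an unknown subset of $L$ sources, selecting the subset with the target data adds at most $CL/n$, by Lemma 2. The source terms compare as follows.

| Setting | Source term |
|---|---|
| Identical sources, exact sparsity (TransLasso) | $r/m$ |
| Source mixing, exact sparsity (Theorem 5) | $(r/m)(1+\sqrt{m/\log p})$ |
| Source mixing, capped-$\ell_1$ sparsity (Theorem 4) | $r/\sqrt m+r^2$ |
| Upper bound (1) for GART | $r$ |

This answers the question of Xiong et al. (2023). Up to order $\log p$ exactly sparse sources can be pooled as if they were identical, even when their supports are unrelated. Beyond that point no estimator attains the pooled rate, even with known weights and known covariances.

## 5 Discussion

Under source mixing, unrelated sources help one another. With known covariate distributions, the guaranteed gain is determined by the single-source learning curve through (2). Corollary 1 is a worst-case statement, and particular classes can do better. For example, low-dimensional linear models gain the full factor $m$.

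We assumed Gaussian errors and equal source sample sizes. The estimators of Section 3 establish statistical rates, and we do not claim that they run in polynomial time. The lower bound in Theorem 4 is proved only in the stated range of $L$. Finally, unknown covariate shift can remove the whole gain for a general class, yet it costs only $r^2$ in the Gaussian linear model. It remains open which property of a model separates these cases.

# Supplementary Materials

## A Proofs

Theorems 1–5 are proved in Sections A.1–A.5. The lemmas, Corollary 1 and Proposition 1 are proved in Section A.6. The first two lemmas are standard tools, stated in the form we need.

**Lemma 1.** *Let $\omega$ be uniform on $[D]^K$ with $D\ge2$, and let $\mu=\sum_{s=1}^K\varphi_{s,\omega_s}$. Suppose that the families $(\varphi_{s,y})_{y\in[D]}$ span mutually orthogonal subspaces and that $\|\varphi_{s,y}-\varphi_{s,y'}\|^2\ge2h^2$ for $y\ne y'$. If $I(\omega;\mathrm{data})\le\frac14K\log D$, then every estimator satisfies $\mathbf E\|\hat\mu-\mu\|^2\ge Kh^2/16$.*

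**Lemma 2.** *Let $\hat g$ be the least squares estimator over a finite set $\mathcal G$, based on $t$ observations with regression function $f$ and covariates from $\mathbb Q_X$. Suppose that $f$ and all $g\in\mathcal G$ take values in $[-1,1]$, or that they are linear with coefficients in the unit ball and $\mathbb Q_X$ is as in Assumption 3. Then*
$$
\mathbf E\|\hat g-f\|^2\lesssim\min_{g\in\mathcal G}\|g-f\|^2+\frac{\log|\mathcal G|}t.
$$

To bound mutual information, we use $I(\omega;O)\le\mathbf E\,\mathrm{KL}(P_{O|\omega}\|P_0)$ for any fixed $P_0$, together with $\mathrm{KL}\le\log(1+\chi^2)$. If the target sample $O^{\mathbb Q}$ is independent of $(\omega,O)$ given $f^*$, then
$$
I(\omega;O,O^{\mathbb Q})\le I(\omega;O)+I(f^*;O^{\mathbb Q})\le I(\omega;O)+\tfrac n2\,\mathbf E\|f^*\|^2.\tag{6}
$$

### A.1 Proof of Theorem 1

Put $S=\sum_{j=0}^J2^j\rho_j$. Splitting $\sqrt m\,\Psi_\rho(m)=\int_0^{\sqrt m}\rho(\lceil v^2\rceil N)\,dv$ at the powers of two gives
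$$
S/2\le\sqrt m\,\Psi_\rho(m)\le2S.\tag{7}
$$
The next lemma uses the classical link between entropy and risk (Yang and Barron, 1999) to control the nets by the learning curve.

**Lemma 3.** *If $R_{\mathcal F}(t)\le\rho(t)$, then an $8\sqrt{\rho(t)}$-separated subset of $\mathcal F$ has at most $\exp(2tu^2)$ points in any ball of radius $u$.*

**Step 1: the pooled noise.** Define the linear process
$$
Z(h)=\frac1{mN}\sum_{l\in A}\sum_{i=1}^N\big\{w_l(X_i^{(l)})Y_i^{(l)}h(X_i^{(l)})-\langle f_l,h\rangle\big\}.
$$
Then $\widehat{\mathcal L}(g)=\|g-f_A\|^2-\|f_A\|^2-2Z(g)$.

Let $|h|\le2$ and $U=w_l(X)Yh(X)$ for one observation from source $l$. For $0\le x\le1$,
$$
\log\mathbf Ee^{x(U-\mathbf EU)}\le\tfrac12x^2\,\mathbf E[U^2e^{|U|}]\le C_1x^2\|h\|^2.
$$
By independence,
$$
\log\mathbf Ee^{\theta Z(h)}\le C_1\theta^2\|h\|^2/(mN),\qquad0\le\theta\le mN.\tag{8}
$$

**Step 2: chaining.** We bound an offset process in the sense of Liang et al. (2015). Fix $g^\circ\in\mathcal G_J$. For $g\in\mathcal G_J$, let $g_j$ be a nearest point of $\mathcal G_j$. Then $g_J=g$ and $\|g_j-g_{j-1}\|\le2\delta_{j-1}$.

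Given $g_{j-1}$, Lemma 3 leaves at most $\exp(8N_j\delta_{j-1}^2)$ possibilities for $g_j$. Hence, given $g_0$, there are at most $e^{H_j}$ chains $(g_1,\dots,g_j)$, where $H_j=2048\sum_{i<j}N_i\rho_i$. Lemma 3 also gives
$$
\sum_{g'\in\mathcal G_0}e^{-4N\|g'-g^\circ\|^2}=\int_0^\infty e^{-x}\,\#\{g'\in\mathcal G_0:4N\|g'-g^\circ\|^2\le x\}\,dx\le2.
$$

Take $\theta_j=2^jN\sqrt m$, so that $\theta_j\le mN$ and $\theta_j^2/(mN)=N_j$. Bound each maximum by the logarithm of a sum of exponentials, and apply Jensen's inequality and (8). This gives
$$
\mathbf E\max_g\big\{\theta_0Z(g_0-g^\circ)-(4+C_1)N\|g_0-g^\circ\|^2\big\}\le\log2
$$
and, for $1\le j\le J$,
$$
\mathbf E\max_g\big\{\theta_jZ(g_j-g_{j-1})-4N\|g_0-g^\circ\|^2\big\}\le\log2+H_j+4C_1N_j\delta_{j-1}^2\lesssim1+H_j.
$$
Divide by $\theta_j$ and sum over $j$. We have
$$
\sum_j\frac N{\theta_j}\le\frac2{\sqrt m},\qquad
\sum_j\frac{H_j}{\theta_j}\le\frac{2048}{\sqrt m}\sum_{i<J}4^i\rho_i\sum_{j>i}2^{-j}\le\frac{2048\,S}{\sqrt m}.
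$$
Also $\|g_0-g^\circ\|^2\le2\|g-g^\circ\|^2+2\delta_0^2$ and $1/N\le\rho_0\le S$. Therefore, for $\kappa\ge8(8+C_1)$,
$$
\mathbf E\max_{g\in\mathcal G_J}\Big\{2Z(g-g^\circ)-\frac\kappa{2\sqrt m}\|g-g^\circ\|^2\Big\}\lesssim\frac S{\sqrt m}.\tag{9}
$$

**Step 3: the basic inequality.** Let $g_l^\circ\in\mathcal G_J$ be nearest to $f_l$. Compare $(\hat g_l)$ with $(g_l^\circ)$ in (4), using
$$
\|\hat g_l-\tilde f_l\|^2\ge\tfrac12\|\hat g_l-g_l^\circ\|^2-\|g_l^\circ-\tilde f_l\|^2.
$$
Since $Z$ is linear, we obtain
$$
\|\hat f_A-f_A\|^2\le\delta_J^2+\frac1m\sum_{l\in A}\Big\{2Z(\hat g_l-g_l^\circ)-\frac\kappa{2\sqrt m}\|\hat g_l-g_l^\circ\|^2+\frac{2\kappa}{\sqrt m}\|g_l^\circ-\tilde f_l\|^2\Big\}.
$$
Apply (9) to each summand separately, so that no union bound over $m$-tuples is needed. Finally, $\mathbf E\|g_l^\circ-\tilde f_l\|^2\lesssim\rho_0$ and $\delta_J^2\lesssim2^J\rho_J/\sqrt m$. The risk is thus at most $CS/\sqrt m$, and (7) completes the proof. ∎

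### A.2 Proof of Theorem 2

The next lemma gives a hard class at one scale. Its proof hides each source function among random decoys, following Wyner's (1975) soft covering argument.

**Lemma 4.** *Let $B\subset[0,1]$ be an interval of length $a$. Let $\vartheta\in[0,1]$, and let $m',N'$ be positive integers with $d:=aN'\ge\log(2m')$. Consider estimating $\bar g=\frac1{m'}\sum_lg_l$ from $N'$ observations of each $g_l$ and $N'$ target observations of $\vartheta\bar g$.*

*For each statement below, there are a class $\mathcal H$ and a prior with $g_l\in\mathcal H$ for which it holds. The members of $\mathcal H$ equal $\pm1$ on $B$ and $0$ elsewhere, and $\log|\mathcal H|\le Cd$.*

*(a) All covariates are uniform, and the Bayes risk is at least $a/(16\sqrt{m'})$.*

*(b) Provided $m'\ge288$, the prior also selects source covariate densities with values in $[3/4,3/2]$, and the Bayes risk is at least $a/288$.*

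**Part (a).** Interpolate $t\rho(t)$ linearly at $N_0,\dots,N_J$, with value $0$ at $t=0$ and a constant value after $N_J$. By regularity, the interpolant is concave, nondecreasing and at most $t\rho(t)$. It therefore equals $\sum_ja_j\min(t,N_j)$ for some $a_j\ge0$. Thus
$$
\sum_{j=0}^Ja_j\min(1,N_j/t)\le\rho(t),\quad\text{with equality at }t=N_0,\dots,N_J.\tag{10}
$$
In particular, $\sum_ja_j=\rho(N)\le1$ and
$$
S=\sum_ja_j\sum_i2^i\min(1,4^{j-i})\le3\sum_j2^ja_j.
$$

Fix a small absolute constant $c_1$, and retain the indices $j$ with $c_1a_jN_j\ge\log(2m)$. The other indices contribute at most $2\log(2m)/(c_1N)\le\rho(N)/6$ to $\sum_j2^ja_j$. The retained indices therefore contribute at least $S/6$.

For the retained $j$, take disjoint intervals $B_j$ of length $c_1a_j$. Let $\mathcal H_j$ be the class of Lemma 4(a) with $m'=4^{J-j}$, $N'=N_j$ and $\vartheta=4^J/m\ge1/4$. Let $\mathcal F$ consist of all sums with one term from each $\mathcal H_j$.

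To bound the learning curve, estimate the function on $B_j$ either by zero or by least squares over $\mathcal H_j$. The latter depends only on the observations in $B_j$. Lemma 2 and (10) give
$$
R_{\mathcal F}(t)\le Cc_1\sum_ja_j\min(1,N_j/t)\le\rho(t)
$$
when $c_1$ is small.

For the lower bound, set all sources after the first $4^J$ equal to a fixed member of $\mathcal F$. On $B_j$, divide the first $4^J$ sources into $4^{J-j}$ groups of size $4^j$. Sources in the same group share a function. Draw these functions from the prior of Lemma 4(a), independently over $j$.

Up to a known function, $f_{[m]}$ equals $\vartheta\bar g$ on $B_j$. Once the functions on the other intervals are revealed, observations outside $B_j$ carry no information about it. Summing the Bayes risks over the intervals gives
$$
\mathcal M_{\mathcal F}(m)\ge\vartheta^2\sum_{j\text{ retained}}\frac{c_1a_j}{16\cdot2^{J-j}}\gtrsim\frac S{\sqrt m}\gtrsim\Psi_\rho(m).
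$$

**Part (b).** If $m<288$, the claim follows from part (a). Otherwise, let $\mathcal F'$ be the class of Lemma 4(b) with $a=c_1\rho(N)$, $m'=m$, $N'=N$ and $\vartheta=1$. Its mixing risk under shift is at least $c_1\rho(N)/288$. By Lemma 2, its learning curve is at most $Cc_1N\rho(N)/t\le\rho(t)$ for $t\ge N$. ∎

### A.3 Proof of Theorem 3

**Step 1: fixed weights.** Fix $q\in\Delta_L$ and put $m=\|q\|_2^{-2}$. We have
$$
f_q=\int_0^1|A_t|f_{A_t}\,dt,\qquad\int_0^1|A_t|\,dt=1,\qquad\int_0^1t|A_t|\,dt=\frac1{2m}.
$$
The conditions on $\psi$ give $\psi(x)\le\psi(m)\max(1,\sqrt{m/x})$ for $x\ge1$. By Minkowski's inequality,
$$
\big(\mathbf E\|\hat f_q-f_q\|^2\big)^{1/2}\le\sqrt{\psi(m)}\Big(1+m^{1/4}\int_0^1|A_t|^{3/4}\,dt\Big).
$$
By Hölder's inequality, the integral over $[0,1/m]$ is at most $m^{-1/4}$. The remaining integral is at most
$$
\Big(\int_0^1t|A_t|\,dt\Big)^{3/4}\Big(\int_{1/m}^\infty t^{-3}\,dt\Big)^{1/4}=\tfrac12m^{-1/4}.
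$$
Hence $\mathbf E\|\hat f_q-f_q\|^2\le7\psi(\|q\|_2^{-2})$.

**Step 2: discretization.** Now fix $\gamma\in\Delta_L$ and put $m=\|\gamma\|_2^{-2}\le L$. Following Maurey's method (Pisier, 1981), draw $Lq\sim\operatorname{Multinomial}(L,\gamma)$ independently of the data. Then $\mathbf E\|q\|_2^2\le2/m$, so $\mathbf E\psi(\|q\|_2^{-2})\le3\psi(m)$.

The function $g=\hat f_q+\sum_l(\gamma_l-q_l)\hat f_{\{l\}}$ belongs to $V_q$, and
$$
g-f_\gamma=(\hat f_q-f_q)+\sum_l(\gamma_l-q_l)(\hat f_{\{l\}}-f_l).
$$
Given the data, the last sum is a centered average of $L$ independent draws. Its expected squared norm is therefore at most $\psi(1)/L\le\psi(m)$. Thus some fixed grid point $q$ satisfies
$$
\mathbf E\operatorname{dist}^2(f^*,V_q)\lesssim\|f^*-f_\gamma\|^2+\psi(m).
$$
Also $\operatorname{dist}(f^*,V_q)\le\|\hat f_0-f^*\|$ for every $q$.

**Step 3: aggregation.** This step is classical (Tsybakov, 2003). Condition on $V_q$, let $d\le L+2$ be its dimension, and put $e=\operatorname{dist}^2(f^*,V_q)$. Let $n_2$ be the size of the second part of the target sample.

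In the bounded model, each empirical coefficient is unbiased with variance at most $2/n_2$. The fit therefore has risk at most $e+2d/n_2$. In the Gaussian linear model, least squares has risk $e+(1+e)d/(n_2-d-1)$. We may assume $d\le n_2/4$, since otherwise the theorem follows from boundedness of the loss. Truncation and projection increase these risks by at most a constant factor.

There are $\binom{2L-1}{L}\le4^L$ grid points. By Lemma 2, the final selection adds at most $CL/n$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** Fix $A$, and in this part of the proof write $m=|A|$. Put $\Delta_l=b^{(l)}-\hat b^{(l)}$. With probability at least $1-p^{-10}$ for each $l$,
$$
\|\Delta_l\|_2^2\lesssim k\lambda^2,\qquad\|\Delta_l\|_1\lesssim k\lambda.\tag{11}
$$
This is the Lasso oracle inequality for Gaussian designs (Wainwright, 2019, Theorems 7.16 and 7.19). We apply it with $T=\{j:|b_j^{(l)}|>\lambda\}$, for which $|T|\le k$ and $\|b^{(l)}_{T^c}\|_1\le k\lambda$. The $\ell_1$ bound follows from the accompanying cone inequality $\|\Delta_l\|_1\le4\sqrt k\|\Delta_l\|_2+4\|b^{(l)}_{T^c}\|_1$.

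We first show that $\Omega_l=\Sigma_l^{-1}$ satisfies (5) with high probability. For fixed unit vectors $v,v'$, the variable $v'^\top(\widehat\Sigma_l\Sigma_l^{-1}-I_p)v$ is an average of $N$ independent centered products of Gaussians. Its log moment generating function is at most $C\theta^2/N$ for $|\theta|\le cN$.

Let $W_l(v)=\|(\widehat\Sigma_l\Sigma_l^{-1}-I_p)v\|_{(k)}$. Taking a $1/2$-net on each support of size $k$ uses at most $(5p)^k$ vectors $v'$. Since $Nr=k\log p$ and $r\le c_0$, it follows that
$$
\mathbf E\exp\{N\sqrt r\,W_l(v)\}\le\exp(Ck\log p).
$$
Independence across sources gives
$$
\mathbf P\Big(\frac1m\sum_{l\in A}W_l(v)>C'\sqrt r\Big)\le\exp\{-(C'-C)mk\log p\}.
$$
The average is a seminorm in $v$, and $s\le mk$. A union bound over $1/2$-nets of total size $(5p)^s$ proves the first constraint in (5). The second follows from
$$
(\Sigma_l^{-1}\widehat\Sigma_l\Sigma_l^{-1})_{jj}\sim(\Sigma_l^{-1})_{jj}\,\chi_N^2/N.
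$$
Thus (5) is feasible with probability at least $1-p^{-9}$.

Let $\bar\Delta=m^{-1}\sum_{l\in A}\Delta_l$. For the selected matrices,
$$
u-\bar\Delta=\frac1m\sum_{l\in A}(\Omega_l\widehat\Sigma_l-I_p)\Delta_l+\frac1{mN}\sum_{l\in A}\Omega_l\mathbf X_l^\top\epsilon^{(l)}.
$$
Any two vectors satisfy $|x^\top y|\le\|x\|_{(k)}(\|y\|_2+\|y\|_1/\sqrt k)$. By (5) and (11), the first sum therefore has $\|\cdot\|_{(s)}$-norm at most $Cr$.

Given the designs, each entry of the second sum is centered Gaussian with variance at most $C_2/(mN)$. Hence, with probability at least $1-Cp^{-9}$,
$$
\|u-\bar\Delta\|_{(s)}^2\lesssim r^2+\frac{s\log p}{mN}\lesssim r^2+\frac r{\sqrt m}.
$$
The vector $\bar\Delta$ is feasible in the definition of $\widehat\Delta$. So $e=\widehat\Delta-\bar\Delta$ satisfies $\|e\|_{(s)}\le2\|u-\bar\Delta\|_{(s)}$ and $\|e\|_1\lesssim k\lambda$. Consequently,
$$
\|e\|_2^2\le\|e\|_{(s)}^2+\|e\|_1^2/s\lesssim r^2+r/\sqrt m.
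$$
The loss is bounded and $r/\sqrt m\ge p^{-3/2}$, so the exceptional event is negligible.

Now apply Theorem 3 with $\psi(m)=C(r/\sqrt m+r^2)$. Take $\hat f_0$ to be the target Lasso projected onto the unit ball, whose risk is at most $Ck\log p/n$.

**Lower bound.** Take $\Sigma_{\mathbb Q}=I_p$. Unless specified otherwise, source coefficients are zero and source covariances are the identity. Since $c_0$ is small, $p$ exceeds any required absolute constant.

For distinct coordinate vectors $e_{s,y}$, indexed by $s\in[K]$ and $y\in[D]$, put $v_\omega=\sum_se_{s,\omega_s}$. Except in (ii), take $D=\lceil\sqrt p\rceil$. In all cases $K\le p^{3/8}$, so that $KD\le p/2$. We apply Lemma 1 to four families.

*(i) Approximation error.* Let $K=k$, $h^2=\min\{\alpha/k,\log p/(4n)\}$ and $\beta^*=hv_\omega$. The information is at most $nKh^2/2\le\frac14K\log D$. The risk is therefore at least $c\min\{\alpha,k\log p/n\}$.

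*(ii) Unknown weights.* Let $K=\lfloor L/2\rfloor\ge m$, $D=2$ and $h^2=1/(4n)$. Use the $2K$ fixed vectors $Khe_{s,y}$ as sources. They lie in the unit ball because $L\le\sqrt n$. The target $\beta^*=hv_\omega$ is $k$-sparse and is an average of $K$ sources. The information is at most $K/8\le\frac14K\log2$, so the risk is at least $cL/n$.

*(iii) The square root.* Let $K=\lfloor k\sqrt m\rfloor$ and $h^2=\log p/(8mN)$. Set the target and the first $m$ sources equal to $hv_\omega$. Since $Kh\le k\lambda\le k\lambda_0$, Assumption 3 holds. The information is at most $(mN+n)Kh^2/2\le\frac14K\log D$, so the risk is at least $cr/\sqrt m$.

*(iv) Unknown covariances.* We extend the covariance perturbation of Cai and Guo (2017) to many sources with a common bias direction.

**Lemma 5.** *Let $a$ be orthogonal to $u$ and $u'$. Suppose that $u^\top u'\ge0$ and $\|a\|_2^2\max(\|u\|_2^2,\|u'\|_2^2)\le1/2$. With $P_u=N(0,I+au^\top+ua^\top)$,*
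$$
\int\frac{dP_u\,dP_{u'}}{dP_0}\le\exp\big(2\|a\|_2^2\,u^\top u'\big).
$$

Let $K=\lfloor k/2\rfloor$, $h^2=\log p/(64N)$ and $\eta=Kh^2\asymp r$. Put $v=v_\omega/\sqrt K$. On a disjoint set of $KD$ coordinates, draw $u_1,\dots,u_m$ independently, each distributed as $hv_{\omega'}$ with $\omega'$ uniform. For each $l\in[m]$, create two sources with
$$
\Sigma=I_p\pm(vu_l^\top+u_lv^\top),\qquad b=\pm u_l-\eta v.
$$
The average of these $2m$ coefficient vectors is $\beta^*=-\eta v$. All coefficients are $k$-sparse and all eigenvalues lie in $[1-\sqrt\eta,1+\sqrt\eta]$. The parameters therefore belong to $\Theta(m,0)$.

Direct calculation gives $\Sigma b=\pm(1-\eta)u_l$ and $\sigma_Y^2:=\operatorname{Var}(Y)=1+\eta(1-\eta)$. Thus $(X,Y/\sigma_Y)$ has the distribution in Lemma 5, with
$$
u=(u_l,0),\qquad a=\pm\big(v,(1-\eta)/\sigma_Y\big),\qquad\|a\|_2^2\le2.
$$
The reference distribution $P_0$ does not depend on $\omega$. After averaging over $u_l$, the $2N$ observations of one pair have divergence from $P_0^{\otimes2N}$ at most
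$$
\log\mathbf Ee^{8Nu_l^\top u_l'}=K\log\Big(1+\frac{p^{1/8}-1}D\Big)\le Kp^{-3/8},
$$
where $u_l'$ is an independent copy of $u_l$.

Since $m\le p^{1/4}$, the total information is at most
$$
K+n\eta^2/2\le K+K\log p/128\le\tfrac14K\log D.
$$
Lemma 1 gives a risk of at least $\eta^2/16\gtrsim r^2$. The maximum of the four lower bounds is at least a quarter of their sum. ∎

### A.5 Proof of Theorem 5

**Upper bound.** We switch between a full sum and a thresholded sum in each coordinate. These are the two estimators used by Collier et al. (2017) for a single sparse vector.

Using only the designs, choose $\Omega_l$ so that every entry of $\Omega_l\widehat\Sigma_l-I_p$ is at most $C_2\lambda$ in absolute value and the second constraint in (5) holds. The moment generating function bound in Section A.4 shows that $\Sigma_l^{-1}$ is feasible for all $l$ with probability at least $1-p^{-9}$. By (11), the debiased estimator
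$$
\hat b^{(l)}+\Omega_l\mathbf X_l^\top(\mathbf Y_l-\mathbf X_l\hat b^{(l)})/N
$$
equals $b^{(l)}$, plus conditionally Gaussian noise, plus a remainder with entries of size at most $Ck\lambda^2$.

Add independent Gaussian noise to make each conditional variance equal to $C_2/N$, and multiply by $\sqrt{N/C_2}$. For a fixed coordinate $j$, this produces
$$
y_l=\theta_l+e_l,\qquad e_l=\xi_l+z_l,\qquad\theta_l=\sqrt{N/C_2}\;b_j^{(l)}.
$$
Given the designs, $\xi_1,\dots,\xi_m$ are independent standard normal variables. The sample size condition gives $|z_l|\le m^{-1/2}$ on the event (11).

Put $\tau=C_3\sqrt{\log p}$ with $C_3$ large, and define
$$
T=\sqrt{m\log p}+\log p,\qquad V=\sum_l\min(\theta_l^2,\tau^2),\qquad U=\sum_l\min(y_l^2,\tau^2)-m.
$$
By Gaussian and chi-square tail bounds, with probability at least $1-Cp^{-5}$, all coordinates satisfy
$$
\max_l|e_l|\le\tau/8,\qquad\Big|\sum_le_l^2-m\Big|\le CT,\qquad\Big|\sum_{l:|\theta_l|\le\tau/2}\theta_le_l\Big|\le\tau\sqrt V.
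$$
Work on the intersection of this event with the preceding ones. The difference $\min(y_l^2,\tau^2)-e_l^2$ equals $\theta_l^2+2\theta_le_l$ when $|\theta_l|\le\tau/2$. Otherwise it lies in $[\tau^2/8,\tau^2]$. Since $\tau^2\lesssim T$, there is a constant $C_4$ such that
$$
V/16-C_4T\le U\le5V+C_4T.
$$

Let $s_j$ be the number of nonzero $\theta_l$. We estimate $\sum_l\theta_l$ as follows.

- If $U>2C_4T$, use $\sum_ly_l$. This case can occur only for coordinates with $s_j\tau^2\ge V\gtrsim T$. For these, $m\le T^2/\log p\lesssim s_jT$. The contribution to the expected squared error is at most $2\mathbf E(\sum_l\xi_l)^2+2m=4m\lesssim s_jT$.
- Otherwise, use $\sum_ly_l\mathbf 1\{|y_l|>\tau\}$. Now $V\lesssim T$, and each summand has error at most $2\min(|\theta_l|,\tau)$. By the Cauchy–Schwarz inequality, the squared error is at most $4s_jV\lesssim s_jT$.

Rescale and project onto the unit ball. Since $\sum_js_j\le mk$, the risk is at most
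$$
\frac C{Nm^2}\,mkT+Cp^{-5}\lesssim\frac{kT}{mN},
$$
which is the stated rate.

**Lower bound.** The following lemma also proves the lower bound in Proposition 1.

**Lemma 6.** *Let $D\ge2$, $v=\max\{1,\lfloor\sqrt{m/\log D}/100\rfloor\}$ and $h^2=c/N$ for a small absolute constant $c$. Let $\varphi_{s,x,y}$, indexed by $[k]\times[v]\times[D]$, be orthogonal functions of norm $h$. Suppose that $\mathcal F$ contains every sum $f=\sum_{s=1}^k\varphi_{s,x_s,y_s}$. Suppose also that the one-observation distributions of these sums satisfy*
$$
\int\frac{dP_f\,dP_{f'}}{dP_0}\le e^{2\langle f,f'\rangle}
$$
*for a fixed distribution $P_0$. Then $\mathcal M_{\mathcal F}(m)\gtrsim k/(Nv)$.*

Take identity covariances and $D=\lceil\sqrt p\rceil$. Let the $\varphi_{s,x,y}$ be $h$ times distinct coordinate functions. There are enough coordinates because $kv\le k\sqrt m\le\sqrt p/2$. The sources are $k$-sparse and $\|\beta^*\|_1\le kh\le k\lambda_0$, so Assumption 3 holds.

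Every source has $\sigma_Y^2=1+kh^2$. Lemma 5, with $u=(b,0)$ and $a=e_{p+1}/\sigma_Y$, verifies the condition of Lemma 6. This gives the lower bound $c(k/N)\min\{1,\sqrt{\log p/m}\}$.

Construction (iii) of Section A.4 with $K=k$ gives the lower bound $ck\log p/(mN)$. The larger of the two bounds has the stated order. ∎

### A.6 Proof of Lemmas, Corollary and Proposition

**Proof of Lemma 1.** Project $\hat\mu$ onto the $s$th subspace, and decode $\omega_s$ by the nearest $\varphi_{s,y}$. Each decoding error contributes at least $h^2/2$ to the loss.

Let $e$ be the average error probability and $H_b$ the binary entropy function. The coordinates of $\omega$ are independent, so $\sum_sI(\omega_s;\mathrm{data})\le I(\omega;\mathrm{data})$. Fano's inequality and concavity give
$$
(1-e)\log D-H_b(e)\le\tfrac14\log D.
$$
Since $H_b(1/8)<0.38<\frac58\log2$, this forces $e>1/8$. ∎

**Proof of Lemma 2.** For $h=g-f$, put $\Xi(g)=\sum_{i=1}^t\{2\epsilon_ih(X_i)-h(X_i)^2\}$. In either setting,
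$$
\mathbf Ee^{\Xi(g)/4}=\big(\mathbf Ee^{-h(X)^2/8}\big)^t\le e^{-ct\|h\|^2}.
$$
Summing over $g$ and applying Jensen's inequality gives
$$
\mathbf E\big\{\Xi(\hat g)/4+ct\|\hat g-f\|^2\big\}\le\log|\mathcal G|.
$$
The estimator maximizes $\Xi$, so $\mathbf E\,\Xi(\hat g)\ge\mathbf E\,\Xi(g)=-t\|g-f\|^2$ for every $g\in\mathcal G$. ∎

**Proof of Lemma 3.** Suppose that the ball contains $D\ge2$ of the points, and put the uniform prior on them. Comparison with the center of the ball bounds the information by $tu^2/2$. If $\log D\ge2tu^2$, then Lemma 1 with $K=1$ and $h^2=32\rho(t)$ gives $R_{\mathcal F}(t)\ge2\rho(t)$, a contradiction. ∎

**Proof of Lemma 4.** Divide $B$ into $K$ equal cells, and let $\omega$ be uniform on $\{\pm1\}^K$. In each part, we draw $g_1,\dots,g_{m'}$ independently given $\omega$. Their conditional mean $\mu$ equals $\eta\omega_s$ on cell $s$, for a number $\eta$ specified below. We give the estimator the noiseless source samples $O_l$, from which the noisy samples can be simulated.

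*Hiding the functions.* Let $\pi$ be a distribution on functions that does not depend on $\omega$. Put
$$
\ell_l(g)=\frac{\mathbf P(g_l=g\mid O_l,\omega)}{\pi(g)},\qquad M=\big\lceil m'\,\mathbf E\ell_1(g_1)\big\rceil.
$$
Form a list $\Lambda_l$ by inserting $g_l$ at a uniformly random position among $M-1$ independent draws from $\pi$. Reveal the lists and let $\mathcal H$ be their union, so that $|\mathcal H|\le m'M$.

Given $\omega$ and the source samples, the lists are independent. The density of $\Lambda_l$ with respect to $\pi^{\otimes M}$ is $M^{-1}\sum_i\ell_l(\Lambda_{li})$. Its expected chi-square divergence is therefore at most $\mathbf E\ell_l(g_l)/M\le1/m'$. Together with (6), this gives
$$
I(\omega;\text{all data and lists})\le I(\omega;O_1,\dots,O_{m'})+1+d/2.\tag{12}
$$

Suppose that the right side is at most $\frac14K\log2$. Lemma 1 then bounds the Bayes risk for $\mu$ below by $a\eta^2/8$. Since $\mathbf E\|\bar g-\mu\|^2=a(1-\eta^2)/m'$, the Bayes risk for $\bar g$ is at least
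$$
\frac{a\eta^2}{16}-\frac{a(1-\eta^2)}{m'}.\tag{13}
$$
Some realization of the lists has conditional Bayes risk at least (13). Given the functions and covariate densities, the observations are independent of the lists. This realization and its conditional prior therefore provide the required class and prior.

*Part (a).* Take $\eta^2=\min(1,32/\sqrt{m'})$ and $K=\lceil200d\sqrt{m'}\rceil$. Let $g_l$ be constant on each cell, with independent signs of mean $\eta\omega_s$. Let $\pi$ be uniform on these $2^K$ functions.

If source $l$ observes $o$ distinct cells, then $\mathbf Eo\le d$ and $\mathbf E2^o\le(1+a)^{N'}\le e^d$. Hence
$$
\mathbf E\ell_l(g_l)=\mathbf E\big[2^o(1+\eta^2)^{K-o}\big]\le e^{d+K\eta^2}\le e^{Cd},
$$
which gives $\log|\mathcal H|\le Cd$.

A sign of mean $\pm\eta$ has divergence at most $\eta^2$ from a fair sign. So (12) is at most
$$
m'd\eta^2+1+d/2\le34d\sqrt{m'}\le\tfrac14K\log2.
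$$
The bound (13) equals $a/16$ if $\eta=1$, and is at least $a/\sqrt{m'}$ otherwise.

*Part (b).* Take $K=\lceil24d\rceil$. Divide each cell into $Q$ equal blocks, and each block into three equal parts. For each source and block, mark one part uniformly and independently.

In cell $s$, set $g_l=-\omega_s$ on marked parts and $g_l=\omega_s$ on unmarked parts, so that $\eta=1/3$. Give source $l$ the covariate density $3/2$ on marked parts, $3/4$ on unmarked parts, and $1$ outside $B$. Every block keeps its Lebesgue mass.

Condition on the blocks in which the observations fall, which are independent of $\omega$. If a source observes a block exactly once, each of the six combinations of part and label has probability $1/6$, whatever $\omega$ is. The data thus carry no information about $\omega$ unless some source observes a block more than once. The probability of this event tends to zero as $Q\to\infty$, and $\omega$ has entropy $K\log2$. For large $Q$ we therefore have $I(\omega;O_1,\dots,O_{m'})\le1$, and (12) is at most $4d\le\frac14K\log2$.

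Let $\pi$ be the marginal distribution of $g_l$. Conditioning on $\omega$ multiplies probabilities by at most $2^K$. Observing $o$ blocks multiplies them by at most a further $3^o$. Hence $\mathbf E\ell_l(g_l)\le2^Ke^{2d}$, and $\log|\mathcal H|\le Cd$ independently of $Q$. Finally, (13) is at least $a/144-a/288=a/288$. ∎

**Proof of Lemma 5.** Let $E_u=au^\top+ua^\top$. Both $E_u$ and $E_{u'}$ have operator norm less than one, so Gaussian integration shows that the integral equals $\det(I-E_uE_{u'})^{-1/2}$. By orthogonality,
$$
E_uE_{u'}=(u^\top u')aa^\top+\|a\|_2^2\,uu'^\top.
$$
The determinant is thus $(1-x)^2$, where $x=\|a\|_2^2u^\top u'\in[0,1/2]$. The claim follows from $(1-x)^{-1}\le e^{2x}$. ∎

**Proof of Lemma 6.** Draw $\omega$ uniformly from $[D]^{k\times v}$. Each source independently draws $x_1,\dots,x_k$ uniformly from $[v]$ and uses $f=\sum_s\varphi_{s,x_s,\omega_{s,x_s}}$. Its conditional mean is $\mu=v^{-1}\sum_{s,x}\varphi_{s,x,\omega_{s,x}}$.

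Given $\omega$, let $f,f'$ be two independent draws. The divergence of one source sample from $P_0^{\otimes N}$ is at most
$$
\log\mathbf Ee^{2N\langle f,f'\rangle}=k\log\Big(1+\frac{e^{2c}-1}v\Big)\le\frac{4ck}v.
$$
By (6), the total information is at most $4cmk/v+ck/2$. Since $m\le200^2v^2\log D$, this is at most $\frac14kv\log D$ for small $c$. Lemma 1 bounds the risk for $\mu$ below by $kh^2/(16v)$.

Moreover, $\mathbf E\|f_{[m]}-\mu\|^2=kh^2(1-1/v)/m$. This vanishes if $v=1$. Otherwise $v\le m/64$, and it is at most $kh^2/(64v)$. The risk for $f_{[m]}$ is therefore at least
$$
\frac{kh^2}{32v}-\frac{kh^2}{64v}\gtrsim\frac k{Nv}.\qquad∎
$$

**Proof of Corollary 1.** The first claim combines Theorems 1 and 2(a). For $\rho(t)\propto t^{-\nu}$, (7) gives
$$
\Psi_\rho(m)\asymp\frac{\rho(N)}{\sqrt m}\sum_{j=0}^J2^{j(1-2\nu)}.
$$
Summing the geometric series gives the three cases. ∎

**Proof of Proposition 1.** For the upper bound, divide $[0,1]$ into $t$ equal cells. Approximate $f\in\mathcal F$ by zero on the cells containing a jump or knot. On each remaining interval, round the endpoint values to multiples of $1/t$ and interpolate linearly. The squared error is at most $Ck/t$, and there are at most $\exp\{Ck\log(et)\}$ approximants. Lemma 2 gives $R_{\mathcal F}(t)\le Ck\log(et)/t$. Theorem 1 and (7) now give the upper bound.

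For the lower bound, apply Lemma 6 with $D=2$. Divide $[0,1]$ into $2kv$ equal cells. Let the $\varphi_{s,x,y}$ be nonnegative rectangular bumps on these cells for step functions, or triangular bumps for piecewise linear functions. Their squared height is at most $6kvh^2\le6ck\sqrt m/N\le1$, so the required sums belong to $\mathcal F$.

Let $P_0$ correspond to the zero regression function. Since $0\le ff'\le1$,
$$
\int\frac{dP_f\,dP_{f'}}{dP_0}=\mathbf Ee^{f(X)f'(X)}\le1+2\langle f,f'\rangle\le e^{2\langle f,f'\rangle}.
$$
Lemma 6 and $v\le\sqrt m$ give $\mathcal M_{\mathcal F}(m)\gtrsim k/(N\sqrt m)$. ∎
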